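# How many spurious change points can a partial F-test filter out? Sharp thresholds under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GS-PF method for functional data sequences screens first differences, links candidate change points lying within $\kappa$ steps of each other, and applies the Benjamini–Hochberg procedure to partial $F$-tests computed from the same data. We ask how many spurious candidates the second stage can absorb. We consider $T$ observations with independent Gaussian noise of known covariance and $T^{o(1)}$ true changes of arbitrary size and spacing. A deterministic screening rule passes $T^{a+o(1)}$ spurious candidates on average, where $0<a<1$, and $\kappa$ is fixed. We prove that the uncorrected tests control the false discovery rate asymptotically whenever $a<a_1(\kappa)$, in every dimension and for every screening region. The exponent is explicit, with $a_1(0)=1/4$, $a_1(1)=1/2$ and $a_1(\kappa)\to1$. It is also sharp: for norm screening of $K=o(\log T)$ scores, the false discovery proportion tends to one when $a>a_1(\kappa)$. For Euclidean screening of $K\gg\log T$ whitened scores, the same dichotomy holds at a larger explicit exponent $a_2(\kappa)$, with $a_2(0)=3/8$.

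## 1 Introduction

Multiple change points in functional data are often detected in two stages. A generous first stage proposes candidates, and a second stage tests them. In the Group Selection and Partial $F$-test (GS-PF) method of Fang and Liu [1], the first stage selects large first differences. The second compares adjacent segment means and applies the Benjamini–Hochberg (BH) procedure [2]. To save computation, nearby candidates are first merged using a link parameter, a device taken from Harris, Li and Tucker [3].

Testing candidates on the data that produced them is generally invalid, and the literature offers several remedies. One is to condition on the selection [4, 5]. Another is to use the null distribution of selected local extrema [6, 7]. A third is to split the sample, which gives false discovery rate (FDR) control asymptotically [8] or in finite samples [9]. Alternatively, one may calibrate a threshold over all possible candidates [10], or build error control into a multiscale detector [11, 12].

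GS-PF uses none of these remedies. Theorem 2 of [1] states FDR control with no explicit condition on the number of candidates, and Theorem 1 of [1] concerns a regime with no spurious candidates. In regression, uncorrected inference after the lasso is valid when the selected set is asymptotically deterministic [13]. The second stage of GS-PF, however, is meant for a candidate set that is random and too large. This raises a question: *how far may the first stage overestimate before the second stage fails?*

We answer it for independent Gaussian noise with known covariance, deterministic tuning and $T^{o(1)}$ true changes. Firstly, polynomially many spurious candidates can be tested with no conditioning, splitting or recalibration, whatever the dimension. Secondly, we find the exact power of $T$ at which this stops, both for norm screening in low dimension and for Euclidean screening in high dimension. Above that power, almost every discovery is false. Lastly, the power depends on the link parameter, and every power below one is admissible with a large enough fixed link. The link therefore has a statistical role as well as a computational one.

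We know of no earlier threshold of this kind for change point tests. Liu and Shao [14] found a phase transition for BH with inexact $p$-values, caused there by normal approximation rather than selection. Our proofs use Gaussian hypercontractivity and its reverse in the form of [15], the two-set bounds of [16, Chapter 10], and the leave-one-out argument for BH [17].

Section 2 defines the procedure, Section 3 states the results, Section 4 evaluates the thresholds, and Section 5 concludes. Proofs are in the appendix.

## 2 The GS-PF framework with known covariance

### 2.1 A multiple change points model

Let $X_t\in\mathbb R^K$ hold the basis scores or grid values of the $t$-th curve. After whitening by the known noise covariance,
$$X_t=\mu_t+\epsilon_t,\qquad \epsilon_t\overset{\rm iid}{\sim}N(0,I_K),\qquad t=1,\dots,T .$$
The dimension and the deterministic means may depend on $T$. The set of change points is $\mathcal T=\{t\ge2:\mu_t\ne\mu_{t-1}\}$, and $s=|\mathcal T|$. The Euclidean norm is written $|\cdot|$.

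### 2.2 The selection stage and the link parameter

Put $D_t=(X_t-X_{t-1})/\sqrt2$. For a deterministic Borel set $\mathcal C\subset\mathbb R^K$, define
$$S=\{t\ge2:D_t\in\mathcal C\},\qquad p=\Pr(\epsilon_1\in\mathcal C).$$
The elements of $S$ are the *candidates*, and those outside $\mathcal T$ are *spurious*.

Candidates at distance at most $\kappa$ are chained into clusters. Each cluster elects one member as its *representative*. The election may use any fixed measurable function of the observations from one step before the cluster's first member to its last member, such as a CUSUM maximizer within the cluster. The choice $\kappa=0$ corresponds to Algorithm 1 of [1], and $\kappa\ge1$ to Algorithm 2.

### 2.3 The testing stage

Let there be $M$ representatives, and append the end points $1$ and $T+1$. Each triple $w=(t_0,t_1,t_2)$ of consecutive points is a *test* with centre $t_1$. With $n=t_1-t_0$ and $n'=t_2-t_1$, set
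$$Z_w=\sqrt{\frac{nn'}{n+n'}}\left(\bar X_{[t_1,t_2)}-\bar X_{[t_0,t_1)}\right),\qquad P_w=\varphi(Z_w).$$
Here $\varphi:\mathbb R^K\to[0,1]$ is any deterministic function for which $\varphi(\epsilon_1)$ is uniform.

BH at level $\alpha$ rejects the tests with $P_w\le\alpha R/M$, where $R$ is the largest $k$ such that at least $k$ of the $p$-values are at most $\alpha k/M$. A triple is *null* if $\mu_t$ is constant on $[t_0,t_2)$. The false discovery proportion (FDP) is the number of rejected null tests divided by $\max(R,1)$, and the FDR is its expectation.

**Remark 1.** The group MCP criterion of [1] separates over $t$. When it is convex, the Karush–Kuhn–Tucker conditions select $t$ exactly when a seminorm of $D_t$ exceeds a threshold. Further, generalized least squares on the differences is ordinary least squares on the $X_t$. Deleting the break at $t_1$ raises the residual sum of squares by $|Z_w|^2$. With known covariance, the partial $F$-test is thus the choice $\varphi(z)=\Pr(\chi^2_K\ge|z|^2)$.

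## 3 Theoretical results

### 3.1 FDR control without correction

We let $T\to\infty$ under two assumptions.

* **(A1)** $\alpha\in(0,1)$ and the integer $\kappa\ge0$ are fixed, and $Tp=T^{a+o(1)}$ for some $a\in(0,1)$.
* **(A2)** $s\le T^{o(1)}$.

**Remark 2.** (A1) fixes the order of the number of spurious candidates. (A2) restricts neither the sizes nor the spacings of the changes, and the first stage may miss some of them.

Define the critical exponents by
$$a_1(0)=\frac14,\qquad a_2(0)=\frac38,\qquad a_q(\kappa)=\frac{r_q^2}{1+r_q^2}\quad(\kappa\ge1,\ q=1,2),$$
where
$$r_1=\sqrt{2\kappa+2}-\sqrt\kappa,\qquad r_2=2(\kappa+1)-\sqrt{2(\kappa+1)^2-1}.$$

**Theorem 1.** *Assume (A1), (A2) and $a<a_1(\kappa)$. For every sequence of dimensions $K$, regions $\mathcal C$ and functions $\varphi$,*
$$\limsup_{T\to\infty}{\rm FDR}\le\alpha .$$
*If moreover $\log(s+2)=o(\sqrt{\log T})$, then ${\rm FDR}\to\alpha$.*

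### 3.2 Sharpness and the effect of dimension

We consider two more specific settings.

* **(B1)** There are seminorms such that $\mathcal C=\{y:\|y\|_{\rm I}>u\}$ and $\varphi(z)=\Pr(\|\epsilon_1\|_{\rm II}\ge\|z\|_{\rm II})$. Both are bounded by $|\cdot|$, both equal $1$ at a common Euclidean unit vector $e$, and both have expectation $o(\sqrt{\log T})$ at $\epsilon_1$.
* **(B2)** $\mathcal C=\{y:|y|>u\}$, $\varphi(z)=\Pr(\chi_K^2\ge|z|^2)$ and $K/\log T\to\infty$.

**Remark 3.** After rescaling, (B1) covers the partial $F$-test with $K=o(\log T)$ and any nonzero screening seminorm. It also allows arbitrarily large $K$ when both stages use the same norm and the noise has bounded effective dimension in that norm.

**Theorem 2.** *Assume (A1), (A2), (B1) and $a>a_1(\kappa)$. Then, for some $c>0$, there are at least $T^c$ false discoveries with probability tending to one. In particular, ${\rm FDP}\to1$ in probability.*

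**Theorem 3.** *Assume (A1), (A2) and (B2). The conclusions of Theorem 1 hold if $a<a_2(\kappa)$, and those of Theorem 2 hold if $a>a_2(\kappa)$.*

**Remark 4.** Suppose that the changes are more than $\kappa$ apart and that $\Pr(\mathcal T\subset S)\to1$. With probability $1-O(sp)$, no spurious candidate lies within $\kappa$ of a change. On these events every change is a representative, and a test is null exactly when its centre is not in $\mathcal T$. The theorems then also hold when a false discovery means a reported time that is not exactly a change point.

## 4 Numerical values of the thresholds

The formulas give the following values.

| $\kappa$ | 0 | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $a_1(\kappa)$ | 0.250 | 0.500 | 0.517 | 0.601 | 0.700 | 0.801 |
| $a_2(\kappa)$ | 0.375 | 0.647 | 0.779 | 0.927 | 0.977 | 0.993 |

As $\kappa\to\infty$,
$$1-a_1(\kappa)\sim\frac{3+2\sqrt2}{\kappa},\qquad 1-a_2(\kappa)\sim\frac{3+2\sqrt2}{2\kappa^2}.$$

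Failure comes from the shortest segments that survive linking. For $\kappa=0$ under (B1), one large noise vector creates two adjacent candidates with probability $p^{4/3+o(1)}$ at each time. Such pairs appear once $a>1/4$, and the test then confirms the outlier that caused them. For $\kappa\ge1$, segments of length $\kappa+1$ play this role. Under (B2) the relevant correlations are squared, so the failure occurs later.

## 5 Conclusions

In the Gaussian model of Section 2, the uncorrected second stage of GS-PF tolerates polynomially many spurious candidates. Under (B1) or (B2) it fails completely beyond an explicit power, which is set by the link parameter.

The results are asymptotic, and the exponents are not finite-sample cutoffs. We do not treat the boundary $a=a_q(\kappa)$, estimated covariances, tuning by BIC, or noise that is non-Gaussian or serially dependent. For Euclidean screening and testing with $K\asymp\log T$, Theorem 1 applies but we have not determined the exact threshold.

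## Appendix: Proofs

Write $\ell=\log T$, $b=1-a$ and $m=Tp$, so that $p=T^{-b+o(1)}$. Put $q=2$ when proving Theorem 3 and $q=1$ otherwise. Constants $C$ do not depend on $T$, and inequalities are asserted for large $T$.

### A.1 Gaussian estimates

For $0\le\rho<1$ and $y,z\ge0$, let
$$\Psi_\rho(y,z)=\max_{\lambda,\lambda'\ge0}\{2\lambda y+2\lambda'z-\lambda^2-\lambda'^2-2\rho\lambda\lambda'\}
=\begin{cases}y^2,&z\le\rho y,\\ z^2,&y\le\rho z,\\ z^2+\dfrac{(y-\rho z)^2}{1-\rho^2},&\text{otherwise.}\end{cases}\tag{1}$$
This function is continuous, homogeneous of degree two in $(y,z)$, nondecreasing in $y$ and $z$, and nonincreasing in $\rho$. Also, $\Psi_\rho(y,z)-z^2$ is nonincreasing in $z$, and strictly decreasing while positive.

**Lemma 1.** *Let $E,E'$ be events determined respectively by two jointly Gaussian vectors whose largest canonical correlation is at most $\rho<1$. Put $\pi=\Pr(E)\Pr(E')$.*

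1. *$\pi^{1/(1-\rho)}\le\Pr(E\cap E')\le\pi^{1/(1+\rho)}$.*
2. *If $\Pr(E)\le T^{-y^2}$ and $\Pr(E')\le T^{-z^2}$, then $\Pr(E\cap E')\le T^{-\Psi_\rho(y,z)}$.*
3. *If $\rho=O(T^{-c})$ for some $c>0$, then $\Pr(E\cap E')=(1+o(1))\pi+O(T^{-10})$, uniformly in $E,E'$.*

*Proof.* Let $(Y_1,Y_2)$ be centred Gaussian with covariance $\Gamma$, and put $\Delta={\rm diag}(p_1\Gamma_{11},p_2\Gamma_{22})$. Theorem 1 of [15] states that, for nonnegative $f_1,f_2$,
$$\mathbb Ef_1(Y_1)f_2(Y_2)\le\|f_1(Y_1)\|_{p_1}\|f_2(Y_2)\|_{p_2}\quad\text{if }\Gamma\preceq\Delta,$$
and that the reverse inequality holds if $\Gamma\succeq\Delta$. Taking $p_1=p_2=1\pm\rho$ gives part 1.

Part 2 is trivial in the first two cases of (1). In the third, take $p_1=(1-\rho^2)y/(y-\rho z)$ and $p_2=(1-\rho^2)z/(z-\rho y)$. These are at least one and satisfy $(p_1-1)(p_2-1)=\rho^2$, so $\Gamma\preceq\Delta$.

Part 3 follows from part 1 by treating $\pi\ge T^{-20}$ and $\pi<T^{-20}$ separately. ∎

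We apply part 3 in sums of $O(T^5)$ terms, so its additive error is negligible and will be omitted.

**Lemma 2.** *Let $A_1,\dots,A_k,Z$ be jointly Gaussian, each $N(0,I_K)$, with $k\le3$. Suppose the $A_i$ are independent, ${\rm Cov}(A_i,Z)=g_iI_K$, and $G=\sum g_i^2\le3/4$. Put $\rho=\sqrt G$ if $q=1$, and $\rho=G/\sqrt k$ if $q=2$. Then, uniformly in the $g_i$ and for $z$ in compact subsets of $(0,\infty)$,*
$$\Pr\{A_1,\dots,A_k\in\mathcal C,\ \varphi(Z)\le T^{-z^2}\}\le T^{-\Psi_\rho(\sqrt{kb},z)+o(1)} .$$

*Proof.* For $q=1$ this is Lemma 1(2). For $q=2$, put $H(A)=(|A|^2-K)/(2\sqrt{K\ell})$. Since $\ell=o(K)$, moderate deviations for $\chi_K^2$ give $\Pr\{H(\epsilon_1)>y\}=T^{-y^2+o(1)}$ for each $y>0$. The event therefore implies
$$k^{-1/2}\textstyle\sum_i H(A_i)\ge\sqrt{kb}-o(1),\qquad H(Z)\ge z-o(1).$$
Let $\Gamma$ be the correlation matrix of the first coordinates of $(A_1,\dots,A_k,Z)$, and let $\Lambda={\rm diag}(\lambda/\sqrt k,\dots,\lambda/\sqrt k,\lambda')$. For bounded $\lambda,\lambda'\ge0$,
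$$\begin{aligned}\log\mathbb E\,e^{2\ell\{\lambda k^{-1/2}\sum_i H(A_i)+\lambda'H(Z)\}}&=-\tfrac K2\log\det\big(I-2\sqrt{\ell/K}\,\Lambda\Gamma\big)-\sqrt{K\ell}\,{\rm tr}\Lambda\\&=\ell\{\lambda^2+\lambda'^2+2\rho\lambda\lambda'+o(1)\}.\end{aligned}$$
Markov's inequality and (1) finish the proof. ∎

Call the points of $\mathcal T\cup\{1,T+1\}$ *landmarks*, and all other times *ordinary*. Differences at ordinary times are standard Gaussian. They have correlation $-1/2$ at distance one, and are jointly independent when pairwise at least two apart. Hence, for distinct ordinary times,
$$\Pr(t,t'\in S)\le p^{4/3},\qquad\text{and under (B2)}\quad \Pr(t,t'\in S)\le T^{-8b/5+o(1)} .\tag{2}$$
The first bound is Lemma 1(1), and the second is Lemma 2 with $k=1$.

### A.2 Short segments

**Lemma 3.** *Let $\kappa\ge1$, $\gamma=(2\kappa+2)^{-q/2}$ and $f_k(r)=\Psi_{\gamma\sqrt k}(\sqrt k,r)-r^2$. Then $f_3\ge f_2$. Moreover, $f_2(r)>1$ for $r<r_q$ and $f_2(r)<1$ for $r>r_q$.*

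*Proof.* We have $\gamma\le1/2$, and $f_k(r)=k(1-\gamma r)_+^2/(1-k\gamma^2)$ for $r\ge k\gamma$. This gives $f_3\ge f_2$ for $r\ge3\gamma$. For $r\le3\gamma$,
$$f_2(r)+r^2\le2+\frac{\gamma^2}{1-2\gamma^2}<3=f_3(r)+r^2 .$$
Since $f_2(2\gamma)=2-4\gamma^2\ge1$, the unique root of $f_2=1$ is at least $2\gamma$. It therefore equals $\gamma^{-1}-\{(2\gamma^2)^{-1}-1\}^{1/2}=r_q$. ∎

**Lemma 4.** *Let $a<a_q(\kappa)$ and $\nu=\max(\kappa+1,2)$. There is $\delta_0>0$ such that the following hold for all $x\in[1/m,1]$ and all null triples with $\nu\le n\le n'$.*

1. *If $t_0,t_2$ are ordinary, then $\Pr(t_0,t_1,t_2\in S,\ P_w\le x)\le xpT^{-\delta_0}$.*
2. *If $t_0$ is ordinary and $n/n'\le1/\ell$, then $\Pr(t_0,t_1\in S,\ P_w\le x)\le xpT^{-\delta_0}$.*

*The mirror statements hold when $n'\le n$.*

*Proof.* The differences involved are independent. If $x\ge\sqrt p$, the bound $p^2$ suffices. Otherwise write $x=T^{-z^2}$, so that $b/2-o(1)\le z^2\le a+o(1)$. With $\zeta=n/n'$, the squared correlations of $D_{t_0},D_{t_1},D_{t_2}$ with $Z_w$ are
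$$g_0^2=\frac1{2n(1+\zeta)},\qquad g_1^2=\frac{1+\zeta}{2n},\qquad g_2^2=\frac{\zeta^2}{2n(1+\zeta)} .\tag{3}$$
Their sum is at most $3/(2\nu)$. In part 2, $g_0^2+g_1^2\le(2+o(1))/(2\nu)$.

Thus Lemma 2 applies, with $k=3$ or $k=2$, and with $\rho\le\gamma\sqrt k+o(1)$ for $\gamma=(2\nu)^{-q/2}$. By Lemma 3, the resulting exponent is at least
$$z^2+bf_k(z/\sqrt b)-o(1)\ge z^2+bf_2(\sqrt{a/b})-o(1).$$
Finally $f_2(\sqrt{a/b})>1$, because $a<a_q(\nu-1)$. For $\kappa=0$ this uses $a_q(0)<a_q(1)$. ∎

### A.3 Proof of Theorem 1 and of the first half of Theorem 3

Assume $a<a_q(\kappa)$. Set
$$\eta=\tfrac14\min(\delta_0,b),\qquad N=\lceil T^\eta\rceil,\qquad L=\lceil\ell^2/p\rceil .$$

We use the following *decoupling principle*. Let one event depend only on the noise averages over disjoint intervals, each of length at least $N$. Let a second event depend only on

* observations outside these intervals,
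* a bounded number of marked observations inside them, and
* differences between unmarked observations in the same interval.

A unit vector in the span of the interval indicators has entries at most $N^{-1/2}$ in absolute value. It is also orthogonal to the coefficient vectors of the first and third kinds of variable. The canonical correlation is therefore $O(N^{-1/2})$, and Lemma 1(3) applies.

**Step 1: the candidate set.** Let $\Omega$ be the event that

* (i) no spurious candidate lies within $N^2$ of a landmark;
* (ii) every interval of length at most $7L$ contains at most $\ell^3$ spurious candidates, and every segment has length at most $L$;
* (iii) $|M/m-1|\le1/\ell$;
* (iv) if $\kappa=0$, no two spurious candidates are adjacent.

Then $\Pr(\Omega^c)=O(T^{-c})$ for some $c>0$. Indeed, (i) fails with probability $O((s+2)N^2p)$, and (iv) follows from (2) and $a<a_q(0)$.

For (ii), apply binomial bounds separately to odd and even ordinary times. Outside an event of probability $O(T^{-10})$, the stated count holds and every interval of length $\lfloor L/3\rfloor$ contains a candidate. Clusters then have span at most $\kappa(\ell^3+s)=o(L)$, which bounds the segment lengths.

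For (iii), the number of spurious candidates has mean $(T-1-s)p$ and variance $O(m)$. By (2), linking removes at most $2s+\kappa Tp^{4/3}$ candidates in expectation.

**Step 2: irregular tests.** Let $\mathcal W$ be the set of triples with $n,n'\in[N,L]$ whose centre is more than $3L$ from every landmark. For $w\in\mathcal W$, put
$$E_w=\big\{S\cap[t_0-\kappa,t_2+\kappa]=\{t_0,t_1,t_2\}\big\}.$$
On $E_w$ the triple is a null test, which we call *regular*.

Let $H_w$ be the event that $t_0,t_1,t_2\in S$ and that another candidate lies within $\kappa+1$ of one of them. By (2), $\Pr(H_w)\le Cp^{10/3}$. Since $|\mathcal W|\le TL^2$, decoupling gives
$$\sum_{w\in\mathcal W}\Pr(H_w,\ P_w\le x)\le mx\,T^{-b/3+o(1)},\qquad x\in[1/m,1].\tag{4}$$

Let $I(x)$ count the irregular null tests with $P_w\le x$. We claim that, for some $\delta>0$,
$$\mathbb E\{I(x)1_\Omega\}\le mxT^{-\delta},\qquad x\in[1/m,1].\tag{5}$$
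On $\Omega$, a null test has a spurious centre and lengths in $[\nu,L]$. Each end is a spurious candidate or a landmark, and it is spurious if the corresponding length is below $N^2$. We take union bounds in four cases.

*(a) The shorter length is below $N$ and the longer is below $N^2$.* There are at most $2TN^3$ triples. Lemma 4(1) bounds their contribution by $CmxT^{3\eta-\delta_0}$.

*(b) The shorter length is below $N$ and the longer is at least $N^2$.* Say $n<n'$. There are at most $s+2$ landmark choices of $t_2$, and Lemma 4(2) applies to each. For each of the at most $L$ ordinary choices, (3) shows that the canonical correlation of $D_{t_2}$ with $(D_{t_0},D_{t_1},Z_w)$ is $|g_2|(1-g_0^2-g_1^2)^{-1/2}\le2/N$. Lemma 1(3) then supplies a further factor $(1+o(1))p$. The contribution is at most
$$CTN(s+2+Lp)\,xpT^{-\delta_0}=mxT^{\eta-\delta_0+o(1)}.$$

*(c) Both lengths are at least $N$, and the centre is within $3L$ of a landmark.* By decoupling, the contribution is at most $Cx(s+2)Lp\,(Lp+s+2)^2=xT^{o(1)}$.

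*(d) $w\in\mathcal W$ but $E_w$ fails.* Since the $t_i$ are consecutive representatives, an extra candidate in $[t_0-\kappa,t_2+\kappa]$ belongs to one of their clusters. Hence $H_w$ holds, and (4) applies.

This proves (5).

**Step 3: there are few rejections.** Let $S_w=S\setminus\{t_0+1,t_1-1,t_1+1,t_2-1\}$, and define $E_w^-$ as $E_w$ with $S_w$ in place of $S$. Then $E_w\subset E_w^-\subset E_w\cup H_w$. Marking the observations at $t_0,t_1-1,t_1,t_2-1$ shows that $E_w^-$ decouples from $P_w$.

Let $V(x)$ count the regular tests with $P_w\le x$. Distinct regular tests have distinct spurious centres, so $\sum_w\Pr(E_w)\le m$. Together with (4), this gives $\mathbb EV(x)\le(1+o(1))mx$ uniformly on $[1/m,1]$.

Write $V(x)$ as a sum of indicators over centres. Indicators more than $3L$ apart are independent. The counting bound in (ii), which fails with probability $O(T^{-10})$, therefore gives ${\rm Var}\,V(x)\le C\ell^3mx$.

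Put $k_*=\lceil(s+2)\ell^6\rceil$ and $x_*=4\alpha k_*/m$, and fix $\theta>0$ with $\alpha(1+\theta)^2<1$. Apply Chebyshev's inequality to $V$ and Markov's inequality to $I$ on a geometric grid of ratio $1+\theta$. We obtain an event $\Omega'\subset\Omega$ of probability $1-O(\ell^{-3})$ on which
$$I(x_*)=0,\qquad I(1)\le m/\ell,\qquad V(x)+I(x)\le(1+\theta)^2mx\quad\text{for all }x\in[x_*/8,1].$$
There are at most $2s$ non-null tests. Hence, on $\Omega'$,
$$\#\{w:P_w\le\alpha k/M\}<k-1\qquad\text{for }k_*\le k\le M.\tag{6}$$
In particular $R<k_*$, every rejected $p$-value is at most $x_*$, and every false discovery is regular.

**Step 4: leaving one test out.** On $E_w^-$, run the procedure with the candidate set $S_w$, and let $M_w$ be the number of tests. Replace the $p$-value centred at $t_1$ by $0$, and those of its two *neighbours*, centred at $t_0$ and $t_2$, by $1$. Let $R_w\ge1$ be the resulting number of BH rejections.

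Given $S_w$, the other representatives and the remaining $p$-values depend only on observations outside $[t_0,t_2)$. Thus each event $E_w^-\cap\{R_w=k,M_w=j\}$ decouples from $P_w$.

On $E_w$ we have $M_w=M$, and the definition of BH gives two facts:

* If $w$ is rejected and neither neighbour is, then $R_w=R$.
* If $P_w\le\alpha R_w/M$, then $w$ is rejected.

Put $J_w=\{m/2\le M_w\le2m,\ R_w\le k_*\}$. By (6), $J_w$ holds on $\Omega'$ for every regular test. Define
$$U=\sum_{w\in\mathcal W}\frac{1\{E_w\cap J_w,\ P_w\le\alpha R_w/M_w\}}{R_w}.$$
By (4) at $x=x_*$, replacing $E_w$ by $E_w^-$ changes $\mathbb EU$ by $o(1)$. Now decouple for each value of $(R_w,M_w)$, and then return to $E_w$ using (4) at $x=1$. This yields
$$\mathbb EU=(1+o(1))\,\alpha\,\mathbb E\sum_{w\in\mathcal W}\frac{1\{E_w\cap J_w\}}{M}+o(1)\longrightarrow\alpha .\tag{7}$$
The limit holds because the last sum is at most one, and on $\Omega'$ it is at least $1-(2s+I(1))/M$.

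We also need a deterministic bound on $U$. At most $k+2$ of its nonzero terms have $R_w\le k$. Otherwise, the modified list of any one of them would contain $k+1$ values at most $\alpha k/M$, forcing $R_w>k$. Consequently
$$U\le3+\log k_*\le\ell .\tag{8}$$

**Step 5: neighbouring tests.** Let $\Pi(x,x')$ count the regular tests with $P_w\le x$ that have a regular neighbour with $p$-value at most $x'$. We claim that
$$\mathbb E\,\Pi(x,x')\le Cmx\,\frac{1+\log(x'/x)}{\ell},\qquad \alpha/m\le x\le x'\le x_* .\tag{9}$$
Two neighbouring regular tests involve times $t_0<\dots<t_3$ with gaps $n_1,n_2,n_3\ge N$. All four times are candidates, and the intervals $[t_{i-1}+2,t_i-2]$ contain none. Using every second difference in these intervals, this event has probability at most $Cp^4e^{-p(n_1+n_2+n_3)/2}$. It decouples from the two contrasts.

The absolute correlation $\rho$ between the contrasts satisfies
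$$\rho^2=\frac{n_1n_3}{(n_1+n_2)(n_2+n_3)},\qquad\text{so}\qquad 1-\rho\ge\frac y2,\quad y:=\frac{n_2}{n_1+n_2}.$$
Since $x'\le T^{-a/2}$, Lemma 1(1) bounds the probability that both $p$-values are small by
$$\min\{x,(xx')^{1/(1+\rho)}\}\le x\min\{1,(x'/x)e^{-a\ell y/8}\}.$$
Give $(n_1,n_2,n_3)$ the weight $p^3e^{-p(n_1+n_2+n_3)/2}$. The total weight is bounded. The set $\{y\le y_0\}$ has weight at most $Cy_0$, since $y\le y_0\le1/2$ implies $n_2\le2y_0n_1$. Summing also over $t_0$, we get
$$\mathbb E\,\Pi(x,x')\le Cmx\int_0^\infty\min\{1,(x'/x)e^{-a\ell y/8}\}\,dy,$$
which proves (9).

**Step 6: conclusion.** A neighbour of a regular test is null, so on $\Omega'$ a rejected neighbour is regular. By the two facts in Step 4, a regular test with no rejected neighbour contributes equally to FDP and to $U$ on $\Omega'$.

Put $x_i=\alpha2^{i+2}/m$ for $0\le i\le\log_2k_*$. Grouping the values of $R$ and $R_w$ into the ranges $[2^i,2^{i+1})$ gives, on $\Omega'$,
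$$U-\sum_i2^{-i}\Pi(x_i,x_*)\le{\rm FDP}\le U+\sum_i2^{-i}\Pi(x_i,x_i).$$
By (7), (8), (9) and $\Pr(\Omega'^c)=O(\ell^{-3})$,
$$\alpha-o(1)-\frac{C\log^2k_*}{\ell}\le{\rm FDR}\le\alpha+o(1)+\frac{C\log k_*}{\ell}.$$
Since $\log k_*=\log(s+2)+O(\log\ell)$, both assertions follow. ∎

### A.4 Proof of Theorem 2 and of the second half of Theorem 3

Assume $a>a_q(\kappa)$, with (B1) if $q=1$ and (B2) if $q=2$. We construct many independent blocks, each with a small chance of containing a false discovery.

**Step 1: reduction to one block.** Divide time into blocks of length $B=\lfloor1/(p\ell)\rfloor$. By (A2), at least $T/(2B)$ blocks contain no change. Label one such block $1,\dots,B$, put $n=\kappa+1$, and consider the triples with
$$t_0\in[B/5,2B/5],\qquad t_1=t_0+n,\qquad t_2\in[3B/5,4B/5].$$
Let $F_w$ be the event that $S\cap[2,B]=\{t_0,t_1,t_2\}$ and $P_w\le\alpha/(2m)$. These events are disjoint, and on $F_w$ the triple is a null test. We shall show that, for some $\delta>0$ and uniformly in $w$,
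$$\Pr(F_w)\ge pT^{-1+\delta}.\tag{10}$$

Granting (10), the number of blocks in which some $F_w$ occurs is binomial with mean at least $T^\delta/(C\ell)$. With probability tending to one, this number exceeds $T^{\delta/2}$ and $M\le|S|\le2m$. BH then rejects all the corresponding tests. There are at most $2s$ true discoveries, so the conclusions follow.

**Step 2: the least costly noise pattern.** Let $f_t\in\mathbb R^B$ be the unit coefficient vector of $D_t$, and let $v$ be the normalized indicator of $[t_0,t_1)$. Put $\Phi(f)=f$ if $q=1$. If $q=2$, put $\Phi(f)=ff^\top$ and use the Frobenius inner product. Define
$$d_0=\Phi(f_{t_0}),\quad d_1=\Phi(-f_{t_1}),\quad d_2=\Phi(f_{t_2}),\quad \sigma=|d_0+d_1|,\quad d=(d_0+d_1)/\sigma .$$
Then $\sigma^2=2$ for $\kappa\ge1$, and $\sigma^2=2+2^{1-q}$ for $\kappa=0$. With $\gamma=(2n)^{-q/2}$, we have $\rho:=\langle d,\Phi(v)\rangle=2\gamma/\sigma$. We claim that
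$$\psi:=\Psi_\rho(2\sqrt b/\sigma,\sqrt a)<1.\tag{11}$$

Write $\psi=a+bf(\sqrt{a/b})$, where $f(r)=\Psi_\rho(2/\sigma,r)-r^2$. For $\kappa\ge1$, the claim is Lemma 3. For $\kappa=0$, we have $f(r)=4/\sigma^2-r^2$ when $r^2\le16\gamma^2/\sigma^4$. Thus $f=1$ at $r^2=1/3\le8/9$ if $q=1$, and at $r^2=3/5\le16/25$ if $q=2$. These roots correspond to $a=1/4$ and $a=3/8$, so (11) follows by monotonicity.

Let $(\lambda,\lambda')$ attain the maximum (1) that defines $\psi$, and put $h_0=\lambda d+\lambda'\Phi(v)$. The optimality conditions, and the symmetry between $d_0$ and $d_1$, give
$$|h_0|^2=\psi,\qquad\langle h_0,d_0\rangle=\langle h_0,d_1\rangle\ge\sqrt b,\qquad\langle h_0,\Phi(v)\rangle\ge\sqrt a,\qquad\lambda\le2\sqrt b/\sigma .$$
For $t\notin\{t_0,t_1\}$, direct calculation gives $\langle\Phi(f_t),\Phi(v)\rangle=0$ and $|\langle\Phi(f_t),d_0+d_1\rangle|\le1/2$. Hence $|\langle h_0,\Phi(f_t)\rangle|\le\sqrt b/2$ at these times.

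Set $h=(1+\theta)(h_0+\sqrt b\,d_2)$. By (11), we can choose $\theta\in(0,1/2)$ and $\delta>0$ so that
$$|h|^2=(1+\theta)^2(\psi+b)\le1+b-2\delta.$$

**Step 3: change of measure.** Define a law $Q$ for the noise in the block as follows.

* If $q=1$, shift $\epsilon_t$ by $\sqrt{2\ell}\,h_te$.
* If $q=2$, let the $K$ coordinate sequences be independent $N(0,I_B+2\sqrt{\ell/K}\,h)$.

In both cases the Kullback–Leibler divergence of $Q$ from the true law is ${\rm KL}=\ell(|h|^2+o(1))$.

For $q=1$, put $H(A)=\|A\|/\sqrt{2\ell}$, using the seminorm of the relevant stage. For $q=2$, use $H$ from Lemma 2. Under the true law, the upper $T^{-y^2+o(1)}$ quantile of $H(\epsilon_1)$ is $y+o(1)$. For $q=1$, this follows from Gaussian concentration and the inequality $\|A\|\ge|\langle e,A\rangle|$. That inequality holds because a supporting functional of the seminorm at $e$ has Euclidean norm at most one and equals one at $e$, so it must be $\langle e,\cdot\rangle$.

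On the scale of $H$, the screening threshold is therefore $\sqrt b+o(1)$, and the threshold for $P_w\le\alpha/(2m)$ is $\sqrt a+o(1)$.

Under $Q$, uniformly over unit vectors $g\in\mathbb R^B$,
$$H\Big(\sum_tg_t\epsilon_t\Big)=\begin{cases}|\langle h,\Phi(g)\rangle|+o_P(1),&q=1,\\ \langle h,\Phi(g)\rangle+o_P(1),&q=2.\end{cases}$$
So $t_0,t_1,t_2$ are candidates with $Q$-probability tending to one. Since $n'\to\infty$, the coefficient vector of $-Z_w$ is within $o(1)$ of $v$. Hence $P_w\le\alpha/(2m)$ with $Q$-probability tending to one as well.

Only boundedly many other times have $\langle h,\Phi(f_t)\rangle\ne0$. At each of them its absolute value is at most $(1+\theta)\sqrt b/2<\sqrt b$, so they are candidates with probability $o(1)$. Every remaining difference is exactly $N(0,I_K)$ under $Q$. The probability that any of these is selected is at most $Bp\le1/\ell$.

It follows that $Q(F_w)\to1$ uniformly in $w$. The entropy inequality $Q(F_w)\log\{1/\Pr(F_w)\}\le{\rm KL}+\log2$ now gives
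$$\Pr(F_w)\ge T^{-|h|^2-o(1)}\ge pT^{-1+\delta},$$
which is (10). ∎
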